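# The Swap Regret of Behavioral Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove sharp swap regret lower bounds for agents that rely on behavioral strategies in a repeated partially observable history process (POHP) with perfect recall. The *behavioral weight* of a mixed strategy is the largest weight that one behavioral strategy can have in it. We study a POHP with $N$ two-action information states and returns $\pm1$, over any horizon up to $\frac12\exp(\delta^{C}N)$, where $C$ is an absolute constant. Every agent that selects its mixed strategies deterministically can be forced to have average swap regret at least its average behavioral weight minus $\delta$. The bound is unconditional, allows the rest of the mixture to be arbitrary, and has the optimal leading constant. In this POHP, deterministic behavioral agents need $2^{\Theta(N)}$ rounds to reach any fixed average swap regret in $(0,1)$, although polynomially many rounds suffice with mixed strategies. In a related POHP, their immediate regret at a single information state can be kept linear for exponentially many rounds.

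## Introduction

We study how far hindsight rationality can be taken with behavioral strategies, which randomize independently at each information state. Morrill, Greenwald, and Bowling (2021) show that immediate regret in a POHP can grow linearly without perfect recall. With perfect recall, they bound full regret by a sum of immediate regrets and propose minimizing each one locally. They note that the resulting behavioral agent could in principle compete with all swap deviations, and they identify circular dependencies as the obstacle to an efficient implementation.

We show that an obstacle remains when computation is free. Consider an agent that selects its strategies deterministically and always puts weight at least $p$ on some behavioral strategy. In a one-decision POHP with $N$ information states and returns $\pm1$, its best possible average swap regret is within $\delta$ of $p$ at every horizon from polynomial to exponential in $N$, for fixed $p$ and $\delta$ (Theorem 1 and Corollary 1). Mixing $m$ behavioral strategies therefore stalls at $1/m$. With one behavioral strategy, the worst-case guarantee is essentially that of uniform play. Deeper POHPs raise the bound to $2p-\delta$ over stretched-exponential horizons, and the constant $2$ is optimal for returns in $[-1,1]$ (Theorem 2). For deterministic behavioral agents, even the immediate regret at one information state can stay linear for exponentially many rounds (Theorem 3).

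The closest earlier result is due to Zhang et al. (2024). They show that guaranteeing average regret of order $1/\sqrt N$ with behavioral strategies is PPAD-hard, even for low-degree deviations. That result limits computation rather than the number of rounds. For unrestricted agents, Daskalakis et al. (2024) prove that average swap regret $\epsilon$ requires $\exp(\Omega(\min\{N^{1/14},\epsilon^{-1/6}\}))$ rounds in trees of size $N$ (see also Anagnostides et al. 2026a). No bound for unrestricted agents can be superpolynomial at constant $\epsilon$, since Dagan et al. (2024) and Peng and Rubinstein (2024) attain $\epsilon$ in $N^{\tilde O(1/\epsilon)}$ rounds by mixing $O(1/\epsilon)$ learners. Our results show that their trade-off between mixture size and regret is optimal, including its constant.

Our proof starts from Hazan and Kale's (2007) observation that a regret minimizer can be made to search for fixed points. That search can take exponentially many queries (Hirsch, Papadimitriou, and Vavasis 1989; Babichenko 2016; Rubinstein 2016). A mixture normally escapes this argument because its components' displacements can cancel, which is the idea behind Zhang et al.'s expected fixed points. Stacking copies of a hard problem has been used against mixtures of bounded size, for sparse equilibria (Foster, Golowich, and Kakade 2023) and for fixed sets (Anagnostides et al. 2026b). The new ingredient here is a deviation that preserves nearly the full weight of one component, however many others there are.

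## Repeated POHPs and Behavioral Weight

### Agents and Regret

All our POHPs are finite, have perfect recall, and have returns in $[-1,1]$. Everything outside the agent's control is chosen by the *daimon*. A pure strategy $x\in\mathcal X$ assigns an action to each active information state, and $v(x;\sigma)$ is its expected return against daimon strategy $\sigma$. We identify a behavioral strategy with the product distribution that it induces on $\mathcal X$.

**Agents.** On round $t$, an agent selects $\mu^t\in\Delta(\mathcal X)$ as a deterministic function of $\sigma^1,\dots,\sigma^{t-1}$ and the horizon $T$. The agent is *behavioral* if every $\mu^t$ is behavioral. An agent with private coins fits this model if $\mu^t$ is taken to be the law of its pure strategy, averaged over those coins. Secretly drawing a behavioral strategy thus counts as mixing.

**Regret.** The *swap regret* is
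$$R_T=\max_{\phi:\mathcal X\to\mathcal X}\sum_{t=1}^T\mathbb E_{x\sim\mu^t}\big[v(\phi(x);\sigma^t)-v(x;\sigma^t)\big].$$
This is the full regret at the initial information state, so lower bounds on it also apply to observable sequential hindsight rationality.

**Definition 1.** The *behavioral weight* $\beta(\mu)$ is the largest $p$ such that some behavioral strategy $\pi$ satisfies $\mu(x)\ge p\,\pi(x)$ for all $x\in\mathcal X$.

The maximum exists by compactness. A behavioral strategy has weight $1$, and a mixture of $m$ behavioral strategies has weight at least $1/m$.

### The Guessing POHP

In $\mathcal G_N$, the daimon announces $s\in[N]$ and secretly chooses a sign. The agent observes $s$ and guesses the sign, receiving $+1$ if correct and $-1$ otherwise. Thus $\mathcal X=\{\pm1\}^N$ and $v(x;\sigma)=\langle u,x\rangle$ for a vector $u$ with $\|u\|_1\le1$. The daimon's pure strategies correspond to signed unit vectors. A behavioral strategy is determined by its mean $z\in[-1,1]^N$.

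### Attainable Regret

We record two upper bounds for comparison. The first is the algorithm of Dagan et al. (2024) and Peng and Rubinstein (2024), with unequal weights allowed.

**Proposition 1.** *Let $|\mathcal X|\ge2$, $p\in(0,1]$, $\delta>0$, $m=\lceil1/p\rceil$, and $B=\lceil8\ln|\mathcal X|/\delta^2\rceil$. For $T\ge B^{m-1}$, there is an agent that mixes $m$ behavioral strategies, one with weight $p$, and guarantees $R_T\le(2p+\delta)T$. In $\mathcal G_N$ it guarantees $R_T\le(p+\delta)T$.*

*Proof.* Pad the horizon with zero-reward rounds to a multiple $T'\le2T$ of $B^{m-1}$. Give component $j<m$ weight $p_j=p$, and give component $m$ the remaining weight $p_m\le p$. Component $j$ is constant on consecutive intervals of length $B^{m-j}$.

Component 1 plays uniformly. Every other component runs exponential weights over $\mathcal X$ on its intervals' average rewards, restarting after every $B$ intervals. It plays a behavioral strategy with the same expected returns as the exponential weights distribution, which exists by perfect recall (Kuhn 1953). Exponential weights has average regret at most $\sqrt{2\ln|\mathcal X|/B}\le\delta/2$ over $B$ steps (Cesa-Bianchi and Lugosi 2006).

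Let $U_j$ be component $j$'s total return. Let $V_j\ge U_j$ be the total obtained by playing the best pure strategy on each of its intervals. No deviation earns more than $V_j$ from component $j$. Moreover, $U_{j+1}\ge V_j-\delta T$ and $V_m\le T$. Hence
$$R_T\le p\sum_{j=1}^m(V_j-U_j)\le p(T-U_1)+p(m-1)\delta T\le p(T-U_1)+\delta T.$$
Finally, $U_1\ge-T$ in general and $U_1=0$ in $\mathcal G_N$. ∎

The second bound is an instance of the construction of Gordon, Greenwald, and Marks (2008).

**Proposition 2.** *Some behavioral agent guarantees $R_T\le\sqrt{N2^NT}$ in $\mathcal G_N$.*

*Proof.* Maintain a map $\psi^t:\mathcal X\to[-1,1]^N$. By Brouwer's theorem, some behavioral $\pi^t$ satisfies $\mathbb E_{\pi^t}[\psi^t(x)]=\mathbb E_{\pi^t}[x]$. Play it, and update $\psi^t$ by projected gradient ascent on $\psi\mapsto\langle u^t,\mathbb E_{\pi^t}[\psi(x)]\rangle$, starting from $\psi^1=0$. Swap regret is then at most the external regret of this update. Gradients have Euclidean norm at most $1$, and comparators have norm at most $\sqrt{N2^N}$. The standard bound (Zinkevich 2003) gives the claim. ∎

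## Constructing a Deviation

We first describe a map whose approximate fixed points are hard to find, and then turn it into a deviation. For $y\in\mathbb R^n$, write $\|y\|=\frac1n\sum_i|y_i|$. Subscripted norms are unnormalized. Throughout, $\tau=1/200$ and $L=768$.

### A Map with Hidden Fixed Points

Our first lemma is a self-contained variant of the known query constructions cited above. Its geometry is borrowed from Lin and Sternfeld (1985). We will choose its sign vectors at random, as Daskalakis et al. (2024) do in their embedding.

Fix *landmarks* $b_0,\dots,b_M\in\{\pm1\}^n$ and let $c_j(y)=\langle b_j,y\rangle/n$. The landmarks are *separated* if $|c_j(b_{j'})|\le\tau$ whenever $j\ne j'$. A point $y$ is *$K$-quiet* if $c_j(y)\le\tau$ for all $j>K$.

**Lemma 1.** *For $0\le K\le M-2$ there are maps $f_K:[-1,1]^n\to[-1,1]^n$, with $f_K$ determined by $b_0,\dots,b_{K+2}$, such that:*

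*(a) $\|f_K(y)-f_K(y')\|\le L\|y-y'\|$.*

*(b) If $y$ is $K$-quiet, then $f_{K'}(y)=f_K(y)$ for $K\le K'\le M-2$.*

*(c) If $y$ is $K$-quiet and the landmarks are separated, then $\|f_K(y)-y\|>\tau$.*

*Proof.* For a nonnegative vector $c$ indexed by $\{0,\dots,M\}$, define
$$P(c)_j=\Big(c_j-\max_{|j'-j|\ge2}c_{j'}\Big)_+,$$
where an empty maximum is $0$. Then $0\le P(c)\le c$, and $P(c)$ is supported on at most two adjacent indices. Each entry is 2-Lipschitz in $\|\cdot\|_\infty$, so
$$\|P(c)-P(c')\|_1\le8\|c-c'\|_\infty.\tag{1}$$
Let $e_j$ denote the unit vectors. For an integer $\kappa\in[-2,2]$, let $S_\kappa$ be the linear map that sends $e_j$ to $e_{\max\{j+\kappa,0\}}$ for $j\le M-2$. Interpolate linearly between consecutive integers $\kappa$.

Given $y$, set $\tilde c_j=(c_j(y)-\tau)_+$ for $j\le K$ and $\tilde c_j=0$ otherwise. Define
$$r=P(\tilde c),\qquad\theta=\|r\|_1,\qquad\hat r=\frac r{\max\{\theta,1/8\}},\qquad\kappa=\operatorname{clip}_{[-2,2]}(32\theta-6),$$
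$$\gamma=(1-\|\hat r\|_1)e_0+S_\kappa\hat r,\qquad f_K(y)=\sum_j\gamma_jb_j.$$
The vector $\gamma$ is a probability distribution on $\{0,\dots,K+2\}$, so $f_K$ maps into the cube. Part (b) holds because raising $K$ does not change $\tilde c$ at a $K$-quiet point.

For (a), use primes for quantities computed from $y'$. Equation (1) gives $\|r-r'\|_1\le8\|y-y'\|$. We also have $\|\hat r-\hat r'\|_1\le16\|r-r'\|_1$ and $|\kappa-\kappa'|\le32\|r-r'\|_1$. Therefore
$$\|f_K(y)-f_K(y')\|\le\|\gamma-\gamma'\|_1\le2\|\hat r-\hat r'\|_1+2|\kappa-\kappa'|\le768\|y-y'\|.$$

For (c), suppose that $\|f_K(y)-y\|\le\tau$. Separation gives $|c_j(y)-\gamma_j|\le2\tau$ for all $j$, and quietness then gives $\|\tilde c-\gamma\|_\infty\le3\tau$. There are two consequences:

(i) If $r$ and $\gamma$ have disjoint supports, then $\theta\le6\tau$.

(ii) By (1), $\theta\ge\|P(\gamma)\|_1-24\tau$.

If $\theta\ge1/4$, then $\gamma=S_2\hat r$ has support disjoint from that of $r$, contradicting (i). For $\theta<1/4$, we show that $\|P(\gamma)\|_1\ge1/2$, contradicting (ii). This is immediate if $\gamma$ is supported on two adjacent indices, since then $P(\gamma)=\gamma$. Assume that it is not.

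If $1/8\le\theta<1/4$, then $\gamma=S_\kappa\hat r$ occupies three consecutive indices. Its outer masses are $(1-\xi)(1-\xi')$ and $\xi\xi'$ for some $\xi,\xi'\in[0,1]$. Their product is at most $1/16$, so the smaller is at most $1/4$. The map $P$ subtracts the smaller mass from both outer entries and keeps the middle entry. It therefore leaves mass at least $1/2$.

If $\theta<1/8$, then $\gamma=(1-8\theta)e_0+8S_{-2}r$. Since $\gamma$ is not supported on $\{0,1\}$, the support of $r$ lies in $\{j,j+1\}$ for some $j\ge3$. The support of $\gamma$ lies in $\{0,j-2,j-1\}$, so (i) gives $\theta\le6\tau$. Thus $P(\gamma)_0\ge1-96\tau>1/2$. ∎

### Lanes and Trails

The deviation will push blocks of actions in the directions that the map indicates. Other components of a mixture can cancel the push on a behavioral component. We arrange that any pure strategy that does so is left unchanged at the subsequent blocks of interest, so that cancellation uses up probability mass.

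Fix an $L$-Lipschitz map $f:[-1,1]^n\to[-1,1]^n$, a number $\eta\in(0,1/6]$, and an integer $H\ge\log_{3/2}(2/\eta)$. Set
$$D=\frac{8H}\tau,\qquad k=\left\lceil\frac{32(3L+6)^D}{(\tau\eta)^2}\right\rceil^2,\qquad\Lambda=\frac{k(3^D-1)}2.$$
Since $1/\eta\le(3/2)^H$, we have $\Lambda\le e^{O(H)}$.

**Lanes.** A *node* is a pair $\nu=(i,\alpha)$, where $i\in[n]$ and $\alpha$ is a word over $\{-1,0,+1\}$ of length less than $D$. The nodes sharing $i$ form a *lane*. Assume that $N\ge n\Lambda$, and assign each node its own *block* of $k$ information states.

**Reading a strategy.** For $z\in[-1,1]^N$, let $w_\nu(z)$ be the mean of $z$ on block $\nu$, and let $\bar w_\nu=\operatorname{clip}_{[-1,1]}(w_\nu/\eta)$. For $d\in[-2,2]$, define probabilities
$$q_{\pm1}(d)=\tfrac12(\pm d-\tau/2)_+,\qquad q_0(d)=1-q_{+1}(d)-q_{-1}(d).$$
Starting from $\lambda_{(i,\varnothing)}=1$, compute the following for $\ell=0,\dots,D-1$ and words $\alpha$ of length $\ell$:
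$$y_i^\ell=\sum_{|\alpha|=\ell}\lambda_{(i,\alpha)}\bar w_{(i,\alpha)},\qquad d_{(i,\alpha)}=f(y^\ell)_i-\bar w_{(i,\alpha)},\qquad\lambda_{(i,\alpha a)}=\lambda_{(i,\alpha)}\,q_a(d_{(i,\alpha)}).\tag{2}$$
The weights $\lambda$ sum to one at each depth of each lane, so $y^\ell\in[-1,1]^n$. We call $z$ *unresolved* if $\|f(y^\ell)-y^\ell\|\ge\tau$ for every $\ell<D$. Because $f$ maps into the cube, each sign $a$ satisfies
$$a\,d_\nu(z)>0\quad\Longrightarrow\quad a\,w_\nu(z)<\eta.\tag{3}$$

**The deviation.** A node $(i,\alpha)$ is *live* for a pure strategy $x$ if $\alpha_j\,d_{(i,\alpha_{<j})}(x)>0$ at every position $j$ with $\alpha_j\ne0$. For each live node $\nu$ with $d_\nu(x)\ne0$, the deviation $\phi$ overwrites all of block $\nu$ with $\operatorname{sign}d_\nu(x)$. It leaves all other actions unchanged.

**Trails.** Take a lane $i$ and a word of length $D$ with at least $H$ nonzero letters. Let $a_1,\dots,a_H$ be its first $H$ nonzero letters, and let $\nu_h$ be the node of lane $i$ given by the prefix preceding $a_h$. We call $(\nu_h,a_h)_{h=1}^H$ a *trail*. It defines nested sets
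$$E_h=\{x:a_j\,d_{\nu_j}(x)>0\text{ for all }j\le h\},\qquad E_0=\{\pm1\}^N.$$
Node $\nu_h$ is live exactly on $E_{h-1}$, and $\phi$ writes $a_h$ there on $E_h$.

We first show that a sample from a behavioral strategy is read much like its mean.

**Lemma 2.** *Let $\pi$ be behavioral with mean $z$. Let $F_i$ be the set of pure strategies $x$ such that $|d_\nu(x)-d_\nu(z)|>\tau/2$ at some node of lane $i$. Then $\frac1n\sum_i\pi(F_i)\le\tau\eta/16$.*

*Proof.* Compare the computations (2) on $x$ and $z$. Within lane $i$, let $\Gamma_i$ be the largest absolute difference in $\bar w$. Let $A_i^\ell$ be the sum of the absolute differences in $\lambda$ at depth $\ell$, and let $B_i^\ell$ be the largest absolute difference in $d$ at that depth. Omitting the subscript $i$ denotes the average over lanes.

The values of $y_i^\ell$ differ by at most $A_i^\ell+\Gamma_i$, so
$$B^\ell\le L(A^\ell+\Gamma)+\Gamma\le(L+1)(A^\ell+\Gamma).$$
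Since $\sum_a|q_a(d)-q_a(d')|\le|d-d'|$, we also have $A^{\ell+1}\le A^\ell+B^\ell$. Induction from $A^0=0$ gives $A^\ell+\Gamma\le(L+2)^\ell\Gamma$. Hence $\sum_{\ell<D}B^\ell\le(L+2)^D\Gamma$.

Under $\pi$, each block mean has variance at most $1/k$. A lane has fewer than $3^D$ nodes, so $\mathbb E\Gamma\le3^D/(\eta\sqrt k)$. By Markov's inequality,
$$\frac1n\sum_i\pi(F_i)\le\frac2\tau\cdot\frac{(3L+6)^D}{\eta\sqrt k}\le\frac{\tau\eta}{16}.\qquad∎$$

An unresolved behavioral strategy therefore follows many trails to their ends.

**Lemma 3.** *Let $\pi$ be behavioral with unresolved mean $z$. At least $\tau n/16$ lanes contain a trail such that $\pi(E_H)\ge1-\eta$ and $a_hd_{\nu_h}(z)>0$ for all $h$.*

*Proof.* In lane $i$, draw a word of length $D$ by extending each prefix $\alpha$ with letter $a$ with probability $q_a(d_{(i,\alpha)}(z))$. Prefix $\alpha$ then has probability $\lambda_{(i,\alpha)}$. Letter $\ell+1$ is nonzero with probability
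$$\frac12\sum_{|\alpha|=\ell}\lambda_{(i,\alpha)}\big(|d_{(i,\alpha)}|-\tau/2\big)_+\ge\frac12\big(|f(y^\ell)_i-y_i^\ell|-\tau/2\big).$$
Averaged over lanes, the expected number of nonzero letters is thus at least $D\tau/4=2H$.

Call a lane *long* if some word of positive probability has at least $H$ nonzero letters. Long lanes contribute at most $D$ to this average, and other lanes contribute less than $H$. The fraction of long lanes is therefore at least $H/D=\tau/8$. By the definition of $q_{\pm1}$, each long lane contains a trail with $a_hd_{\nu_h}(z)>\tau/2$ for all $h$. Every $x\notin F_i$ belongs to that trail's set $E_H$. By Lemma 2, at most a $\tau/16$ fraction of lanes have $\pi(F_i)>\eta$. ∎

The next lemma shows that the mass reaching the end of a trail cannot be cancelled at all of its nodes.

**Lemma 4.** *For every trail and every mixed strategy $\mu$, some $h\in[H]$ satisfies*
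$$a_h\,\mathbb E_{x\sim\mu}\big[w_{\nu_h}(\phi(x))-w_{\nu_h}(x)\big]\ge\mu(E_H)-2\eta.$$

*Proof.* Write $W_h=\mu(E_h)$ and $\epsilon_h=W_h-W_H+\eta$. By (3), the change in block $\nu_h$'s mean in direction $a_h$ is at least $1-\eta$ on $E_h$. It is at least $-2$ on $E_{h-1}\setminus E_h$, and it is zero elsewhere. Its expectation is therefore at least
$$W_h-\eta-2(W_{h-1}-W_h)=W_H-2\eta+(3\epsilon_h-2\epsilon_{h-1}).$$
If the last term were negative for every $h$, then $\eta=\epsilon_H<(2/3)^H\epsilon_0\le2(2/3)^H\le\eta$, a contradiction. ∎

The geometric decay in this proof allows $H$ to be logarithmic in $1/\eta$, which keeps the lane size polynomial in $1/\eta$.

### Hiding the Landmarks

Set $M=2DT$ and draw the landmarks independently and uniformly. For $t\in[T]$, let $\phi^t$ be the deviation built from $f^t=f_{2Dt-2}$. It depends only on $b_0,\dots,b_{2Dt}$. Put
$$\zeta=3M^2e^{-\tau^2n/2}.$$

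**Lemma 5.** *Let $z$ be a random point of $[-1,1]^N$ such that $(z,b_0,\dots,b_{2D(t-1)})$ is independent of the remaining landmarks. With probability at least $1-\zeta$, the point $z$ is unresolved for $f^t$ and, if $z$ is a pure strategy, $\phi^t(z)=\phi^T(z)$.*

*Proof.* Let $K_\ell=2D(t-1)+2\ell$. Run (2) on $z$ using $f_{K_\ell}$ at depth $\ell$, and call the resulting points $\hat y^\ell$. Each $\hat y^\ell$ is a function of $z$ and $b_0,\dots,b_{K_\ell}$. For $j>K_\ell$, Hoeffding's inequality gives $\mathbb P[c_j(\hat y^\ell)>\tau]\le e^{-\tau^2n/2}$. It also shows that the landmarks fail to be separated with probability at most $M(M+1)e^{-\tau^2n/2}$.

Since $DM+M(M+1)\le3M^2$, with probability at least $1-\zeta$ the landmarks are separated and each $\hat y^\ell$ is $K_\ell$-quiet. We have $K_\ell\le2Dt-2$ for all $\ell<D$. Lemma 1(b) and induction on $\ell$ then show that the computations with $f^t$ and $f^T$ both coincide with this run. Lemma 1(c) shows that $z$ is unresolved. ∎

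## The Deviation and Learning

### Swap Regret

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2]$ and $N\ge\delta^{-C}\ln(2T)$. For every agent in $\mathcal G_N$, some sequence of $T$ pure daimon strategies forces*
$$R_T\ge\sum_{t=1}^T\beta(\mu^t)-\delta T.$$

*Proof.* Take $\eta=\delta/4$, $H=\lceil\log_{3/2}(2/\eta)\rceil$, and $n=\lceil2\tau^{-2}\ln(9M^2/\eta)\rceil$. Then $\zeta\le\eta/3$, and $n\Lambda\le\delta^{-C}\ln(2T)$ for a suitable absolute constant $C$.

On round $t$, let $g^t=\mathbb E_{x\sim\mu^t}[\phi^t(x)-x]$. The daimon plays a signed unit vector $u^t$ with $\langle u^t,g^t\rangle=\|g^t\|_\infty$. Choose a behavioral $\pi^t$ with $\mu^t\ge\beta(\mu^t)\pi^t$, and break all ties by fixed rules. By induction, $\mu^t$ and $\pi^t$ depend only on $b_0,\dots,b_{2D(t-1)}$.

By Lemma 5, the mean of $\pi^t$ is unresolved for $f^t$ with probability at least $1-\zeta$. In that case, Lemma 3 supplies a trail with $\mu^t(E_H)\ge\beta(\mu^t)(1-\eta)$, and Lemma 4 gives $\|g^t\|_\infty\ge\beta(\mu^t)-3\eta$. In every case, $\|g^t\|_\infty-\beta(\mu^t)\ge-1$.

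Next apply Lemma 5 to a fresh sample $x\sim\mu^t$. The deviations $\phi^t$ and $\phi^T$ disagree on it with probability at most $\zeta$. Replacing $\phi^t$ by $\phi^T$ thus lowers the round's expected regret by at most $2\zeta$. Taking expectations over the landmarks,
$$\mathbb E\sum_{t=1}^T\Big(\big\langle u^t,\mathbb E_{x\sim\mu^t}[\phi^T(x)-x]\big\rangle-\beta(\mu^t)\Big)\ge-(3\eta+3\zeta)T\ge-\delta T.$$
Some choice of landmarks attains this bound. It fixes both the deviation $\phi^T$ and the daimon's entire sequence. ∎

**Corollary 1.** *Let $p\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that*
$$\lceil8N/\delta^2\rceil^{\lceil1/p\rceil-1}\le T\le\tfrac12\exp(\delta^CN).$$
*Among agents in $\mathcal G_N$ that always have $\beta(\mu^t)\ge p$, the optimal worst-case value of $R_T/T$ lies in $[p-\delta,p+\delta]$. The same holds with $p=1/m$ among agents that mix at most $m$ behavioral strategies per round.*

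*Separately, for each fixed $\epsilon\in(0,1)$, the least horizon at which a behavioral agent can guarantee $R_T\le\epsilon T$ in $\mathcal G_N$ is $2^{\Theta(N)}$.*

*Proof.* The first two claims combine Theorem 1 with Proposition 1. The last combines Theorem 1 at $\delta=(1-\epsilon)/2$ with Proposition 2. ∎

### Sequential Guessing

Uniform play earns zero in $\mathcal G_N$, which accounts for the factor of two between the bounds in Proposition 1. Requiring several correct guesses removes this protection.

In $\mathcal G_N^J$, the announcement and guess are repeated $J$ times within a round. The return is $+1$ if every guess is correct and $-1$ otherwise. The agent remembers all announcements and its own guesses, and it receives no other feedback before the round ends. Each sequence of earlier announcements and guesses thus leads to a separate copy of $\mathcal G_N$'s information states. There are at most $(2N)^J$ active information states.

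**Theorem 2.** *Let $\delta\in(0,1/2]$ and $J=\lceil\log_{3/2}(4/\delta)\rceil$. There is a constant $C_\delta$ such that, if $N\ge C_\delta\ln(2T)$, then for every agent in $\mathcal G_N^J$ some daimon sequence forces*
$$R_T\ge2\sum_{t=1}^T\beta(\mu^t)-\delta T.$$

*Proof.* Take $\eta=\delta/(20J)$ and $H=\lceil1/\eta\rceil$, which exceeds $\log_{3/2}(2/\eta)$. The daimon will announce only the $n\Lambda$ states that belong to blocks, so at most $Q=(2n\Lambda)^J$ copies are relevant. Choose $n=O_\delta(\ln(2T))$ so that $Q\zeta\le\eta$. Let $\psi^t$ apply $\phi^t$ separately in each relevant copy. As before, choose a behavioral $\pi^t$ with $\mu^t\ge\beta(\mu^t)\pi^t$, and make all choices by fixed rules.

If the mean of $\pi^t$ fails to be unresolved for $f^t$ in some relevant copy, the daimon plays a fixed strategy. Otherwise, start in the first copy, write $z$ for the mean of $\pi^t$ there, and take a trail from Lemma 3. Since its sets are nested, some $h$ has $\mu^t(E_{h-1}\setminus E_h)\le1/H\le\eta$. By (3), block $\nu_h$ contains a state $s$ with $a_hz_s<\eta$. With $a=a_h$, we obtain
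$$\pi^t[x_s=a]\le\tfrac23,\qquad\pi^t[\psi^t(x)_s=a]\ge1-\eta,\qquad\mu^t[x_s=a,\ \psi^t(x)_s\ne a]\le\eta.\tag{4}$$
Move to the copy that follows announcement $s$ and guess $a$, and repeat until $J$ pairs have been selected. The daimon uses these pairs as its announcements and secret signs.

Let $Y$ be the set of pure strategies that make all $J$ guesses correctly, and let $Y'=\{x:\psi^t(x)\in Y\}$. By (4) and the independence of actions under $\pi^t$,
$$\pi^t(Y)\le(2/3)^J\le\delta/4,\qquad\pi^t(Y')\ge1-J\eta,\qquad\mu^t(Y\setminus Y')\le J\eta.$$
The regret for $\psi^t$ on this round is therefore
$$2\mu^t(Y'\setminus Y)-2\mu^t(Y\setminus Y')\ge2\beta(\mu^t)-\delta/2-4J\eta.$$

The daimon's choice depends only on $b_0,\dots,b_{2Dt}$, so Lemma 5 applies in each copy as in Theorem 1. The fixed strategy is used with probability at most $Q\zeta\le\eta$, and regret minus $2\beta(\mu^t)$ is always at least $-4$. Replacing $\psi^t$ by $\psi^T$ costs at most $2Q\zeta\le2\eta$ in expectation. The expected shortfall from $2\beta(\mu^t)$ is thus at most $\delta/2+4J\eta+6\eta\le\delta$ per round. Summing over rounds and fixing the landmarks completes the proof. ∎

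A behavioral agent can therefore be held to average swap regret at least $2-\delta$, when the largest possible value is $2$. For fixed $\delta$, this holds for horizons that are exponential in a fixed power of the number of information states. By Proposition 1, the coefficient $2$ cannot be increased over such horizons.

### Immediate Regret

Let $v_s$ be the expected return from information state $s$, weighted by the probability of reaching $s$. Following Morrill, Greenwald, and Bowling (2021), the *immediate regret* at $s$ for a deviation $\psi$ is
$$v_s(\psi_{\preceq s}(\pi);\sigma)-v_s(\psi_{\prec s}(\pi);\sigma).$$
Here $\psi_{\prec s}$ applies $\psi$ only at the predecessors of $s$, and $\psi_{\preceq s}$ also applies it at $s$.

Let $\mathcal G_N'$ be the guessing POHP in which the agent, rather than the daimon, selects $s\in[N]$. The daimon assigns a secret sign $u_s$ to each possible selection. This POHP has perfect recall and $N+1$ active information states.

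**Theorem 3.** *There is an absolute constant $c>0$ such that, if $T\le\frac12e^{cN}$, then for every behavioral agent in $\mathcal G_N'$ some daimon sequence, swap deviation, and two-action information state give cumulative immediate regret at least $cT$.*

*Proof.* Write a pure strategy as $(x_0,x)$, where $x_0$ is the selection and $x\in\{\pm1\}^N$ lists the guesses. For the deviation $(x_0,x)\mapsto(s,\phi^T(x))$, the immediate regret at $s$ on round $t$ is $u_s^t\,\mathbb E_{\mu^t}[\phi^T(x)_s-x_s]$.

Take $\eta=1/6$ and $H=7$, so that $c_0=\tau k/(32\Lambda)$ is an absolute constant. Choose $n=O(\ln(2T))$ with $\zeta\le c_0/6$. Let $g^t=\mathbb E_{\mu^t}[\phi^t(x)-x]$, and let the daimon choose signs with $u_s^tg_s^t=|g_s^t|$ for every $s$.

Lemmas 3–5 apply as in Theorem 1. With probability at least $1-\zeta$, there are at least $\tau n/16$ blocks on which the mean of $g^t$ has absolute value at least $1-3\eta=1/2$. The average of $|g_s^t|$ over the $n\Lambda$ states in blocks is then at least $c_0$. After replacing $\phi^t$ by $\phi^T$, the expected immediate regret averaged over these states is at least $c_0-3\zeta\ge c_0/2$ per round.

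Some choice of landmarks and state therefore has cumulative immediate regret at least $c_0T/2$. Choose $c\le c_0/2$ small enough that $\ln(2T)\le cN$ implies $n\Lambda\le N$. ∎

## Conclusion

Under perfect recall, behavioral and mixed strategies achieve the same returns, but deterministic agents that use them can need exponentially different amounts of experience. In particular, any uniform immediate regret bound that holds for a behavioral agent against all swap deviations must remain linear over an exponentially long range of horizons in $\mathcal G_N'$. Resolving the circular dependencies in general immediate regret minimization would not change this.

Our exponent $C$ is very large, and we have not tried to optimize it. Theorem 2 reaches the optimal coefficient only over horizons that are stretched-exponential in the size of the POHP. Neither Theorem 1 nor Theorem 2 constrains agents whose behavioral weight is already below $\delta$.

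The proof of Theorem 1 uses independence only to bound the variance of a block mean, so it also holds when pairwise independent strategies are counted as behavioral. It would be useful to know which other compact representations of mixed strategies impose a similar floor on swap regret.
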